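\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\ub}{\bar u}
\newcommand{\vb}{\bar v}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On a short proof of Gfrerer's characterization of\\ strict proto-differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

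{\footnotesize
\noindent{\bf Abstract.} Gfrerer proved that, for multifunctions with locally closed graph, strict proto-differentiability is equivalent to graphical strict differentiability and to six point-based conditions. We give a short, self-contained proof of the whole theorem. The first equivalence is obtained from the definitions by a nearest-point argument. The other six follow together from one observation: the graph of a Lipschitz mapping which is not strictly differentiable has two different limiting tangent spaces. The proof needs no criterion for metric regularity and no calculus of generalized derivatives. Its only ingredient beyond basic analysis is Rademacher's theorem.
}

\section{Introduction}

Rockafellar \cite{Ro85} called a set $\Omega\subset\R^n$ strictly smooth at $\zb$ if the sets $(\Omega-z)/t$ converge as $z\to\zb$ in $\Omega$ and $t\downarrow0$. Applied to the graph of a multifunction, this gives the strict proto-differentiability of Poliquin and Rockafellar \cite{PolRo96}. For sets which are known to be Lipschitz manifolds, the property was characterized by the Clarke tangent cone in \cite[Theorem 3.5]{Ro85} and by convergence of tangent spaces in \cite[Theorem 2.3]{HaSa23}; see also \cite[Theorem 5.2]{JoSe21} and \cite[Section 4]{GfrOut24}. Gfrerer \cite[Proposition 3.1, Theorem 3.2, Corollary 3.3]{Gfr24} showed that a locally closed, strictly smooth set is automatically such a manifold. After a permutation of the coordinates it is locally the graph of a mapping which is strictly differentiable at the reference point. This led him to a list of eight equivalent properties of a multifunction.

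In \cite{Gfr24} the graph representation is obtained through the dual space. The limiting normal cone is computed from tangent-normal polarity \cite[Theorem 6.28]{RoWe98}. An auxiliary multifunction is then shown to be strongly metrically regular by \cite[Theorem 2.7]{GfrOut22}, which builds on the Mordukhovich criterion. The point-based conditions are treated one at a time, by means of \cite[Theorem 3.5]{Ro85}, of \cite[9.24, 9.25, 9.40]{RoWe98}, and of results on B-Jacobians which rest on Rademacher's theorem and Clarke's calculus.

We will prove the same statements, keeping from this list only Rademacher's theorem: a Lipschitz mapping from an open subset of $\R^d$ to $\R^p$ is differentiable almost everywhere. There are two steps.
\begin{enumerate}
\item The paratingent cone shows that a strictly smooth set is a graph over some compact set $D$. The Clarke tangent cone shows that $D$ is a neighborhood of the base point, because otherwise a nearest point in $D$ could be improved (Proposition \ref{PropGraph}). Only compactness is used here.
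\item If a Lipschitz mapping is not strictly differentiable, its Jacobians have two different cluster points. These two matrices violate all the point-based conditions at once (Lemma \ref{LemAlt}).
\end{enumerate}

Both steps draw on known ideas. Closest to the first is the work of Bigolin and Greco \cite{BiGr12}, who proved that a locally compact set is a $C^1$ manifold exactly when it is strictly smooth at each of its points. Their tools include results of Bouligand, Severi and Guareschi on the paratingent cone \cite[(1.27), (1.28), Proposition 2.8]{BiGr12}, and Rockafellar's theorem \cite{Ro79} that a point of a closed set is an interior point if the Clarke tangent cone there is the whole space. Our proof of Proposition \ref{PropGraph} condenses these ideas into one direct argument. The use of nearest points is standard; a variant occurs in \cite[proof of (1.29)]{BiGr12}. As to the second step, the inclusions of Lemma \ref{LemIncl} are known, cf.\ \cite{GfrOut22,HaSa23,RoWe98}. So is the fact that convergent Jacobians give strict differentiability, cf.\ \cite[Lemma 2.1]{GfrOut24}, for which we use the classical Fubini argument found in \cite{Cla83}. Our contribution is to show that these elementary facts, all proved below, suffice for the entire theorem.

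Section 2 contains the definitions and two lemmas. In Section 3 we derive the graph representation and then the characterizations, first for sets and then for multifunctions.

We identify a matrix $A$ with a linear mapping, so that $\gph A$ consists of the pairs $(h,Ah)$ and $(\gph A)^\perp$ of the pairs $(A^Tq,-q)$. The polar of a cone $K$ is $K^\circ$, and $\R^0=\{0\}$. By $t_k\downarrow0$ we mean $0<t_k\to0$. Subspaces $L_k$ converge to $L$ if the orthogonal projections onto them converge. In this case $L_k\to L$ and $L_k^\perp\to L^\perp$ also hold in the sense of Painlev\'e--Kuratowski. A mapping $f$ is strictly differentiable at $\ub$ if there is a matrix $A$ with $f(u')-f(u)-A(u'-u)=o(\norm{u'-u})$ as $u,u'\to\ub$.

\section{Definitions and auxiliary results}

\subsection{Cones and limiting tangent spaces}

\begin{definition}
Let $\zb\in\Omega\subset\R^n$. For $w\in\R^n$ and sequences $\Omega\ni z_k\to\zb$, $t_k\downarrow0$, consider the condition
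\begin{equation}\label{EqStep}
\text{there are $z_k'\in\Omega$ with }\ (z_k'-z_k)/t_k\to w.
\end{equation}
\begin{enumerate}
\item The {\em Clarke tangent cone} $\widehat T_\Omega(\zb)$ consists of the $w$ satisfying \eqref{EqStep} for all such sequences, and the {\em paratingent cone} $T^P_\Omega(\zb)$ of those satisfying it for some such sequences. The {\em tangent cone} $T_\Omega(\zb)$ consists of those satisfying it for $z_k\equiv\zb$ and some $t_k\downarrow0$. We call $\Omega$ {\em strictly smooth} at $\zb$ if $\widehat T_\Omega(\zb)=T^P_\Omega(\zb)$.
\item The {\em regular normal cone} is $\widehat N_\Omega(\zb):=T_\Omega(\zb)^\circ$. The {\em limiting normal cone} $N_\Omega(\zb)$ consists of all limits of vectors $z_k^*\in\widehat N_\Omega(z_k)$ with $\Omega\ni z_k\to\zb$. We call $\Omega$ {\em normally regular} at $\zb$ if these two cones agree.
\item The set $\Sp_\Omega(\zb)$ of {\em limiting tangent spaces} consists of all limits of sequences $T_\Omega(z_k)$, where $\Omega\ni z_k\to\zb$ and every $T_\Omega(z_k)$ is a subspace.
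\end{enumerate}
\end{definition}

Constant sequences $z_k\equiv\zb$ show that $\widehat T_\Omega(\zb)\subset T_\Omega(\zb)\subset T^P_\Omega(\zb)$ and $\widehat N_\Omega(\zb)\subset N_\Omega(\zb)$.

\begin{lemma}\label{LemIncl}
Let $\zb\in\Omega\subset\R^n$.
\begin{enumerate}
\item[(i)] We have $N_\Omega(\zb)\subset\widehat T_\Omega(\zb)^\circ$, and every $L\in\Sp_\Omega(\zb)$ satisfies
\begin{equation}\label{EqIncl}
\widehat T_\Omega(\zb)\subset L\subset T^P_\Omega(\zb),\qquad L^\perp\subset N_\Omega(\zb).
\end{equation}
\item[(ii)] If $\Omega$ is strictly smooth at $\zb$, then $L:=T_\Omega(\zb)$ is a subspace and
\begin{equation}\label{EqAll}
\widehat T_\Omega(\zb)=T^P_\Omega(\zb)=L,\qquad \widehat N_\Omega(\zb)=N_\Omega(\zb)=L^\perp,\qquad \Sp_\Omega(\zb)=\{L\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
ad (i): Fix $w$ and put $\rho(z,t):=\dist(w,(\Omega-z)/t)$. Then $w\in\widehat T_\Omega(\zb)$ means $\lim\rho=0$ and $w\in T^P_\Omega(\zb)$ means $\liminf\rho=0$, both as $\Omega\ni z\to\zb$ and $t\downarrow0$. By compactness, $\dist(w,T_\Omega(z))=\liminf_{t\downarrow0}\rho(z,t)$. Hence
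\[\widehat T_\Omega(\zb)\subset\liminf_{k\to\infty}T_\Omega(z_k)\subset T^P_\Omega(\zb)\quad\text{whenever }\Omega\ni z_k\to\zb.\]
This gives the first part of \eqref{EqIncl}. It also shows that every $w\in\widehat T_\Omega(\zb)$ is a limit of vectors $w_k\in T_\Omega(z_k)$. If $\widehat N_\Omega(z_k)\ni z_k^*\to z^*$, we get $\skalp{z^*,w}=\lim\skalp{z_k^*,w_k}\le0$, so $N_\Omega(\zb)\subset\widehat T_\Omega(\zb)^\circ$. Finally, if subspaces $T_\Omega(z_k)$ converge to $L$, then $\widehat N_\Omega(z_k)=T_\Omega(z_k)^\perp\to L^\perp$, so $L^\perp\subset N_\Omega(\zb)$.

ad (ii): Exchanging $z_k$ and $z_k'$ in \eqref{EqStep} shows that $T^P_\Omega(\zb)=-T^P_\Omega(\zb)$. Applying \eqref{EqStep} a second time, starting from $z_k'$, shows that $\widehat T_\Omega(\zb)$ is closed under addition. Both cones equal $L$, so $L$ is a subspace. By (i) we have $L^\perp=\widehat N_\Omega(\zb)\subset N_\Omega(\zb)\subset L^\perp$. The constant sequence gives $L\in\Sp_\Omega(\zb)$, and \eqref{EqIncl} excludes any other element.
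\end{proof}

\subsection{On Lipschitz manifolds}

\begin{definition}\label{DefChart}
A {\em chart of dimension $d$} for $\Omega\subset\R^n$ at $\zb\in\Omega$ is a pair $(\Phi,f)$ with $\Phi(\Omega\cap W)=\gph f$. Here $\Phi$ is a $C^1$ diffeomorphism from an open neighborhood $W$ of $\zb$ onto an open subset of $\R^n$, and $f:U\to\R^{n-d}$ is Lipschitz on an open set $U\subset\R^d$. We write $\Phi(\zb)=(\ub,f(\ub))$. If such a chart exists, $\Omega$ is a {\em Lipschitz manifold of dimension $d$} around $\zb$.
\end{definition}

\begin{lemma}\label{LemAlt}
Let $(\Phi,f)$ be a chart of dimension $d$ for $\Omega$ at $\zb$.
\begin{enumerate}
\item[(i)] If $f$ is strictly differentiable at $\ub$, then $\Omega$ is strictly smooth at $\zb$ and $\dim T_\Omega(\zb)=d$.
\item[(ii)] Otherwise $\Sp_\Omega(\zb)$ has at least two elements, $\widehat T_\Omega(\zb)$ lies in a subspace of dimension less than $d$, and neither $T^P_\Omega(\zb)$ nor $N_\Omega(\zb)$ is convex.
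\end{enumerate}
\end{lemma}

\begin{proof}
Being $C^1$, the mappings $\Phi$ and $\Phi^{-1}$ are strictly differentiable. So, by \eqref{EqStep}, at each $z\in\Omega\cap W$ the matrix $\nabla\Phi(z)$ maps the three tangent cones of $\Omega$ onto those of $\gph f$ at $\Phi(z)$. Taking polars and limits, and using the continuity of $\nabla\Phi$, we see that $\Sp_\Omega(\zb)$ is transformed by $\nabla\Phi(\zb)$ and $N_\Omega(\zb)$ by its inverse transpose. We may therefore assume that $\Omega=\gph f$ and $\zb=(\ub,f(\ub))$.

ad (i): With $A=\nabla f(\ub)$ we have $(f(u+th')-f(u))/t\to Ah$ as $u\to\ub$, $h'\to h$ and $t\downarrow0$. Hence $T^P_\Omega(\zb)\subset\gph A\subset\widehat T_\Omega(\zb)$.

ad (ii): Let $\kappa$ be a Lipschitz constant of $f$. By Rademacher's theorem the Jacobians $\nabla f(u)$ exist almost everywhere. They are bounded by $\kappa$, so they have a cluster point $A$ as $u\to\ub$. Suppose that it is the only one, and let $\epsilon>0$. Then, on some open ball around $\ub$, the mapping $g:=f-A$ satisfies $\norm{\nabla g}\le\epsilon$ wherever it is differentiable. Fix $h\in\R^d$. By Fubini's theorem, for almost every $u$ such that $u$ and $u+h$ lie in the ball, $g$ is differentiable at $u+sh$ for almost every $s\in[0,1]$, and so
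\[\norm{g(u+h)-g(u)}\le\int_0^1\norm{\nabla g(u+sh)h}\,{\rm d}s\le\epsilon\norm h.\]
By continuity the bound $\epsilon\norm h$ holds for all such $u$. Thus $f$ is strictly differentiable at $\ub$, contrary to our assumption. So there is a second cluster point $B\ne A$. Since $T_\Omega(u,f(u))=\gph\nabla f(u)$ at points of differentiability, we obtain
\[\gph A,\ \gph B\in\Sp_\Omega(\zb).\]
By \eqref{EqIncl}, $\widehat T_\Omega(\zb)$ lies in $\gph A\cap\gph B$, which has dimension less than $d$.

For the last two claims we use the bounds
\begin{equation}\label{EqBounds}
\norm v\le\kappa\norm h\ \text{ for }(h,v)\in T^P_\Omega(\zb),\qquad \norm p\le\kappa\norm q\ \text{ for }(p,q)\in N_\Omega(\zb).
\end{equation}
The first is immediate from the Lipschitz property. It suffices to check the second for $(p,q)\in\widehat N_\Omega(z)$ with $z=(u,f(u))$, $u\in U$. A cluster point $v$ of $(f(u+tp)-f(u))/t$ as $t\downarrow0$ satisfies $(p,v)\in T_\Omega(z)$ and $\norm v\le\kappa\norm p$. Hence $\norm p^2\le-\skalp{q,v}\le\kappa\norm q\norm p$, as required.

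Now choose $h$ and $q$ with $(A-B)h\ne0$ and $(A-B)^Tq\ne0$, and consider
\[(h,Ah)+(-h,-Bh)=\big(0,(A-B)h\big),\qquad (A^Tq,-q)+(-B^Tq,q)=\big((A-B)^Tq,0\big).\]
By \eqref{EqIncl} the summands belong to $T^P_\Omega(\zb)$ and to $N_\Omega(\zb)$, respectively. By \eqref{EqBounds} the sums do not. So neither cone is convex.
\end{proof}

\subsection{Generalized derivatives of multifunctions}

The terminology of \cite{Gfr24} for multifunctions arises by applying the above notions to the graph. Let $J:\R^n\times\R^m\to\R^m\times\R^n$ be the linear bijection $J(p,q):=(-q,p)$.

\begin{definition}\label{DefMap}
Let $F:\R^n\tto\R^m$, $\Omega:=\gph F$ and $\zb=(\xb,\yb)\in\Omega$.
\begin{enumerate}
\item The {\em graphical derivative}, the {\em strict derivative} and the {\em limiting coderivative} have the graphs
\[\gph DF(\zb):=T_\Omega(\zb),\qquad\gph D_*F(\zb):=T^P_\Omega(\zb),\qquad\gph D^*F(\zb):=JN_\Omega(\zb).\]
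The {\em generalized SC derivative} and its {\em adjoint} are
\[\tilde\Sp F(\zb):=\Sp_\Omega(\zb),\qquad\tilde\Sp^*F(\zb):=\{J(L^\perp)\mv L\in\Sp_\Omega(\zb)\}.\]
\item $F$ is {\em strictly proto-differentiable} at $\xb$ for $\yb$ if $\Omega$ is strictly smooth at $\zb$. It is {\em graphically regular} at $\zb$ if $\Omega$ is normally regular there.
\item $F$ is {\em graphically Lipschitzian of dimension $d$} around $\zb$ if $\Omega$ has a chart of dimension $d$ at $\zb$. It is {\em graphically strictly differentiable} at $\zb$ if, in some chart $(\Phi,f)$, the mapping $f$ is strictly differentiable at $\ub$.
\end{enumerate}
\end{definition}

\section{Characterizations of strict smoothness and strict proto-differentiability}

A basis matrix of a $d$-dimensional subspace of $\R^n$ has $d$ linearly independent rows. Moving the corresponding coordinates to the front turns the subspace into the graph of a matrix. By Lemma \ref{LemIncl}(ii), the form of $T_\Omega(\zb)$ assumed in the next proposition can therefore always be achieved by permuting the coordinates.

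\begin{proposition}\label{PropGraph}
Let $\Omega\subset\R^d\times\R^{n-d}$ be locally closed and strictly smooth at $\zb=(\ub,\vb)\in\Omega$, with $T_\Omega(\zb)=\gph A$ for some $A\in\R^{(n-d)\times d}$. Then $\zb$ has an open neighborhood $U\times V$ such that $\Omega\cap(U\times V)=\gph f$, where $f:U\to\R^{n-d}$ is Lipschitz on $U$ and strictly differentiable at $\ub$ with $\nabla f(\ub)=A$.
\end{proposition}

\begin{proof}
Let distinct points $z=(u,v)$ and $z'=(u',v')$ of $\Omega$ tend to $\zb$. All cluster points of the unit vectors $(z'-z)/\norm{z'-z}$ lie in $T^P_\Omega(\zb)=\gph A$, and therefore
\begin{equation}\label{EqChord}
\norm{v'-v-A(u'-u)}=o(\norm{z'-z}).
\end{equation}
Choose a closed ball $C$ around $\zb$ such that $\Omega\cap C$ is compact and the left-hand side is at most $\frac12\norm{z'-z}$ for $z,z'\in\Omega\cap C$. For such points $\norm{z'-z}\le(1+\norm A)\norm{u'-u}+\frac12\norm{z'-z}$, that is,
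\begin{equation}\label{EqLip}
\norm{z'-z}\le2(1+\norm A)\norm{u'-u}.
\end{equation}
So $\Omega\cap C$ is the graph of a Lipschitz mapping $f$ on a compact set $D\subset\R^d$ containing $\ub$.

We claim that $D$ is a neighborhood of $\ub$. If not, take $a_k\to\ub$ with $a_k\notin D$, let $u_k$ be a point of $D$ nearest to $a_k$, and put $t_k:=\norm{a_k-u_k}$. Since $0<t_k\le\norm{a_k-\ub}$, we have $t_k\downarrow0$ and $z_k:=(u_k,f(u_k))\to\zb$. Pass to a subsequence along which $(a_k-u_k)/t_k$ converges to some $h$. As $(h,Ah)\in\widehat T_\Omega(\zb)$, there are $z_k'=(u_k',v_k')\in\Omega$ with $(z_k'-z_k)/t_k\to(h,Ah)$. For large $k$ we have $z_k'\in C$ and hence $u_k'\in D$. The choice of $u_k$ now gives the contradiction
\[1\le\frac{\norm{u_k'-a_k}}{t_k}=\Big\|\frac{u_k'-u_k}{t_k}-\frac{a_k-u_k}{t_k}\Big\|\to\norm{h-h}=0.\]

By the claim and the continuity of $f$, there is an open neighborhood $U\times V\subset C$ of $\zb$ with $U\subset D$ and $f(U)\subset V$. Then $\Omega\cap(U\times V)$ is the graph of $f|_U$. Strict differentiability follows from \eqref{EqChord} and \eqref{EqLip}.
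\end{proof}

The following theorem contains \cite[Proposition 3.1 and Theorem 3.2]{Gfr24}.

\begin{theorem}\label{ThSets}
For a set $\Omega\subset\R^n$ which is locally closed at $\zb\in\Omega$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega$ is strictly smooth at $\zb$.
\item[(ii)] $\Omega$ has a chart $(\Phi,f)$ at $\zb$ in which $f$ is strictly differentiable at $\ub$.
\item[(iii)] $\Omega$ has a chart at $\zb$ of some dimension $d$, and $\widehat T_\Omega(\zb)$ is a subspace of dimension $d$.
\item[(iv)] $\Omega$ has a chart at $\zb$, and $T^P_\Omega(\zb)$ is a subspace.
\item[(v)] $\Omega$ has a chart at $\zb$, and $N_\Omega(\zb)$ is a subspace.
\item[(vi)] $\Omega$ has a chart at $\zb$ and is normally regular there.
\item[(vii)] $\Omega$ has a chart at $\zb$, and $\Sp_\Omega(\zb)$ is a singleton.
\end{enumerate}
In this case \eqref{EqAll} holds with $L=T_\Omega(\zb)$, every chart at $\zb$ has dimension $\dim L$, and in (ii) one can take for $\Phi$ a permutation of the coordinates.
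\end{theorem}

\begin{proof}
ad (i)$\Rightarrow$(ii)--(vii): Proposition \ref{PropGraph} provides a chart of dimension $\dim L$ in which $\Phi$ is a permutation and $f$ is strictly differentiable at $\ub$. The remaining requirements are contained in \eqref{EqAll}.

ad (ii)$\Rightarrow$(i): This is Lemma \ref{LemAlt}(i).

ad (iii),\,\dots,\,(vii)$\Rightarrow$(ii): Each of these conditions contradicts one of the conclusions of Lemma \ref{LemAlt}(ii). For (vi), note that the polar cone $\widehat N_\Omega(\zb)$ is convex.

Finally, (vii) excludes case (ii) of Lemma \ref{LemAlt} in every chart. So every chart has dimension $\dim L$ by Lemma \ref{LemAlt}(i).
\end{proof}

For graphs we obtain Gfrerer's theorem \cite[Corollary 3.3]{Gfr24}.

\begin{corollary}\label{CorMain}
For a multifunction $F:\R^n\tto\R^m$ whose graph is locally closed at $\zb=(\xb,\yb)\in\gph F$, the following are equivalent.
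\begin{enumerate}
\item[(i)] $F$ is strictly proto-differentiable at $\xb$ for $\yb$.
\item[(ii)] $F$ is graphically strictly differentiable at $\zb$.
\item[(iii)] $\widehat T_{\gph F}(\zb)$ is a subspace, and $F$ is graphically Lipschitzian of the same dimension around $\zb$.
\item[(iv)] $\gph D_*F(\zb)$ is a subspace, and $F$ is graphically Lipschitzian around $\zb$.
\item[(v)] $\gph D^*F(\zb)$ is a subspace, and $F$ is graphically Lipschitzian around $\zb$.
\item[(vi)] $F$ is graphically regular at $\zb$ and graphically Lipschitzian around $\zb$.
\item[(vii)] $\tilde\Sp F(\zb)$ is a singleton, and $F$ is graphically Lipschitzian around $\zb$.
\item[(viii)] $\tilde\Sp^*F(\zb)$ is a singleton, and $F$ is graphically Lipschitzian around $\zb$.
\end{enumerate}
In this case, if $d$ is the dimension of any chart for $\gph F$ at $\zb$, then $\gph D_*F(\zb)=\gph DF(\zb)=\widehat T_{\gph F}(\zb)$ has dimension $d$, $\gph D^*F(\zb)$ has dimension $n+m-d$, and
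\[\tilde\Sp F(\zb)=\{\gph DF(\zb)\},\qquad\tilde\Sp^*F(\zb)=\{\gph D^*F(\zb)\}.\]
\end{corollary}

\begin{proof}
By Definition \ref{DefMap}, statements (i)--(vii) are those of Theorem \ref{ThSets} for $\Omega=\gph F$. Statements (vii) and (viii) are equivalent because $L\mapsto J(L^\perp)$ is injective. The final assertions restate \eqref{EqAll} with $\dim L=d$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The equivalence (i)$\Leftrightarrow$(ii) uses only the subspace property of $T_\Omega(\zb)$, Lemma \ref{LemAlt}(i) and Proposition \ref{PropGraph}. It involves neither normal cones nor measure theory.
\item Strong metric regularity, the tool behind the graph representation in \cite{Gfr24}, now appears as a consequence. Let $F$ satisfy the conditions of Corollary \ref{CorMain} with $\gph DF(\zb)=\{(Mv,v)\mv v\in\R^m\}$ for some matrix $M$. Proposition \ref{PropGraph}, applied to $\gph F^{-1}$, shows that $F^{-1}$ has a single-valued Lipschitz localization around $(\yb,\xb)$ which is strictly differentiable at $\yb$ with derivative $M$, cf.\ \cite[Theorem 3.6]{Gfr24}.
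\end{enumerate}
\end{remark}

\end{document}
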